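# The price of time invariance: Optimal momentum methods under relative gradient error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, strongly convex function with condition number $\kappa$ when every gradient carries an adversarial relative error of size $\alpha<1$. Lessard, Recht and Packard raised the problem of designing the fastest time-invariant method in this model. We solve it up to constant factors, uniformly over $\kappa$ and over $\alpha$ bounded away from one. The optimal number of steps per digit of accuracy is of order
$$\sqrt\kappa+(\alpha\kappa)^{p(\alpha)},\qquad p(\alpha)=\frac{2\pi}{3\pi-2\arcsin\alpha}.$$
The lower bound allows unlimited memory. It shows that time-invariant methods keep the accelerated rate only when $\alpha=O(\kappa^{-1/4})$, and that any fixed error level pushes their exponent above $2/3$. We also prove that, at a fixed error level, any polynomial improvement on gradient descent requires $\Omega(\log\kappa)$ state vectors. Finally, we show that the barrier is caused by time invariance: at small fixed error levels, a periodic schedule is polynomially faster than every time-invariant method.

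## 1 Introduction

The gradients used to train a model are rarely exact. Rounding, sparsification and truncated inner solvers all produce errors that are biased and proportional to the gradient. The standard model for such errors (Polyak, 1987) lets a query at $x_t$ return any vector $g_t$ with
$$\|g_t-\nabla f(x_t)\|\le\alpha\|\nabla f(x_t)\|. \tag{1}$$
Gradient descent tolerates every fixed $\alpha<1$ and needs order $\kappa$ steps per digit (de Klerk et al., 2020). Momentum methods need only order $\sqrt\kappa$ steps when $\alpha=0$, but small errors can make them diverge.

The familiar momentum methods are *time-invariant*: they apply the same linear update at every step. With exact gradients this restriction costs nothing, since the triple momentum method attains the optimal asymptotic rate (Van Scoy et al., 2018; Drori and Taylor, 2022). Lessard, Recht and Packard (2016) introduced a control-theoretic analysis of this class under the model (1). They searched numerically among methods with one momentum term, and left open the design of more general methods. Cyrus et al. (2018) later proposed a family that trades speed against robustness.

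A related line of work asks how much error is compatible with the rate $\sqrt\kappa$. The tolerance $\alpha\lesssim\kappa^{-3/4}$ (Gannot, 2022; Vasin et al., 2023) was improved to $\kappa^{-1/2}$ by Kornilov et al. (2023). Vasin et al. (2025) gave a time-invariant method needing $O(\sqrt\kappa+\alpha\kappa)$ steps per digit for $\alpha<1/3$. Vasin and Gasnikov (2026) report $\kappa^{-1/4}$ as the best known tolerance. Using quadratic instances, they show that the rate $\sqrt\kappa$ is impossible for linear-span methods when $\alpha\log\kappa\to\infty$, and they leave the gap open.

### 1.1 Our contributions

Theorem 1 determines the best rate of a time-invariant method as a function of both $\kappa$ and $\alpha$, with no logarithmic gap. Its main component is the lower bound. We show that every convergent method has a frequency-domain certificate, and then use a random walk factorization to bound what any certificate can achieve.

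Theorem 2 applies the same argument to bounded memory. At a fixed error level, a time-invariant method with a fixed number of momentum terms improves on gradient descent by at most a constant factor.

Theorem 3 provides the comparison with time-varying methods. Schedules are known to accelerate memoryless gradient descent (Altschuler and Parrilo, 2025), but there a constant momentum term does better still. Under the model (1), no amount of memory can replace a schedule.

### 1.2 A preview

For fixed $\alpha$, the optimal time-invariant method needs $\Theta(\kappa^{p(\alpha)})$ steps per digit.

| $\alpha$ | $\to0$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ | $\to1$ |
|---|---|---|---|---|---|
| $p(\alpha)$ | $2/3$ | $3/4$ | $4/5$ | $6/7$ | $1$ |

Exact gradients give the exponent $1/2$, so the exponent is discontinuous at $\alpha=0$. For $\alpha=\kappa^{-b}$ with $b>0$, it equals $\max\{1/2,\,2(1-b)/3\}$.

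### 1.3 Paper organization and notation

Section 2 sets up the model, and Section 3 states the results. Section 4 proves Theorems 1 and 2, and Section 5 discusses what remains open. Theorem 3 is proved in the appendix.

**Notation.** We fix $\bar\alpha\in[0.9,1)$ and assume $0<\alpha\le\bar\alpha$. The positive constants $c,C$ depend only on $\bar\alpha$ and may change between occurrences. We set
$$\theta=\arcsin\alpha,\qquad \nu=\frac{2\theta}{\pi},\qquad s=\frac{1-\nu}{2},\qquad p=\frac{2}{3-\nu}=\frac1{1+s},$$
so that $2\alpha/\pi\le\nu\le\alpha$. An unlabelled integral is an average over the unit circle.

## 2 Background

### 2.1 Time-invariant methods

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth and $\mu$-strongly convex, with minimizer $x_\star$ and arbitrary dimension $d$. We assume $\kappa=L/\mu\ge2$ and write $\ell=L-\mu$. A *time-invariant method* has the form
$$x_t=x_0-\sum_{j=1}^t h_j\,g_{t-j}, \tag{2}$$
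where the real coefficients $h_j$ may depend on $(\mu,L,\alpha)$.

The method has *memory $n$* if the series $H(z)=\sum_jh_jz^j$ is rational of degree at most $n$. This covers every constant-coefficient linear recursion with $n$ state vectors that is started at rest. The heavy ball, Nesterov, triple momentum and robust momentum methods have memory two.

A method has *rate $\rho\in(0,1)$ at level $\alpha$* if $\|x_t-x_\star\|=O(\rho^t)$ for every $f$, every $x_0$ and every sequence satisfying (1). The implied constant may depend on all of these. The *complexity* of the method is the infimum of $1/(1-\rho)$ over its rates. We write $N^\star(\kappa,\alpha)$ for the infimum of the complexity over all methods (2).

### 2.2 The transfer function

The function $\varphi(y)=f(x_\star+y)-f(x_\star)-\frac\mu2\|y\|^2$ is convex and $\ell$-smooth, with minimum $\varphi(0)=0$. Put
$$y_t=x_t-x_\star,\qquad a_t=\nabla\varphi(y_t),\qquad w_t=g_t-\mu y_t .$$
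Condition (1) becomes $\|w_t-a_t\|\le\alpha\|a_t+\mu y_t\|$. Define $k_j$ by the formal identity $\sum_{j\ge1}k_jz^j=H/(1+\mu H)$. The map $h\mapsto k$ is a bijection, and (2) is equivalent to
$$y_t=r_ty_0-\sum_{j=1}^tk_jw_{t-j},\qquad r_t=1-\mu\sum_{j=1}^tk_j. \tag{3}$$

Given $\rho$, the *transfer function* is $T(z)=\sum_jk_j(z/\rho)^j$. Suppose that the method has rate $\rho_0<\rho$. Running it without errors on $\varphi=0$ gives $r_t=O(\rho_0^t)$, and hence $k_j=O(\rho_0^j)$. Thus $T$ is analytic on a neighborhood of the closed unit disc, and
$$T(0)=0,\qquad T(\rho)=1/\mu. \tag{4}$$

### 2.3 Zames–Falb multipliers

Define
$$u_t=y_t-a_t/\ell,\qquad \psi_t=\varphi(y_t)-\|a_t\|^2/(2\ell),\qquad \psi_t'=\langle a_t,u_t\rangle-\psi_t .$$
Smooth convex functions satisfy $\varphi(y_i)\ge\varphi(y_t)+\langle a_t,y_i-y_t\rangle+\|a_i-a_t\|^2/(2\ell)$. Applying this to pairs of iterates, and to an iterate and the origin, gives
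$$\psi_t\ge0,\qquad\psi'_t\ge0,\qquad\langle a_t,u_i\rangle\le\psi'_t+\psi_i\quad\text{for all }t,i. \tag{5}$$

A *$\rho$-multiplier* is a series $M(z)=m_0-\sum_{j\ne0}m_jz^j$ with all $m_j\ge0$, $M(\rho)\ge0$ and $M(1/\rho)\ge0$ (Zames and Falb, 1968; Boczar et al., 2015; Freeman, 2018). It acts on sequences by convolution. Use a tilde for multiplication by $\rho^{-t}$, and extend sequences by zero to $t<0$. If $\tilde y$ is square summable, then summing (5) gives
$$\langle\tilde a,M\tilde u\rangle\ge M(1/\rho)\sum_t\rho^{-2t}\psi_t+M(\rho)\sum_t\rho^{-2t}\psi'_t\ge0. \tag{6}$$

Write $W=M+\alpha^2\mu$. For $|z|=1$, $a,w\in\mathbb C$ and $y=-T(z)w$, define the Hermitian form
$$\begin{aligned}\mathcal Q_z(a,w)&=|w-a|^2-\alpha^2|a+\mu y|^2-2\operatorname{Re}\big[\bar aM(y-a/\ell)\big]\\&=\Big(1-\alpha^2+\tfrac2\ell\operatorname{Re}M\Big)|a|^2+\big(1-\alpha^2\mu^2|T|^2\big)|w|^2+2\operatorname{Re}\big[\bar a(WT-1)w\big].\end{aligned} \tag{7}$$

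## 3 Optimal methods and their guarantees

### 3.1 The optimal rate

**Theorem 1 (Optimal time-invariant complexity).** *For all $\kappa\ge2$ and $\alpha\in(0,\bar\alpha]$,*
$$c\big(\sqrt\kappa+(\alpha\kappa)^{p}\big)\le N^\star(\kappa,\alpha)\le C\big(\sqrt\kappa+(\alpha\kappa)^{p}\big).$$
*The upper bound is attained by a method with finite memory.*

See Section 4.1 for the proof. In particular, $N^\star=O(\sqrt\kappa)$ if and only if $\alpha=O(\kappa^{-1/4})$. The term $\sqrt\kappa$ in the lower bound is classical; see Ugrinovskii et al. (2023) for a time-invariant formulation.

**Some intuition.** At intermediate frequencies $\omega$, positivity of (7) essentially says that $|WT-1|\le\cos\theta$. The product $WT$ must then have modulus of constant order and phase at most $\pi/2-\theta$. If $|T|$ behaves like $\omega^{-\beta}$, causality forces a phase lag of $\beta\pi/2$. A multiplier that grows like $\omega^\beta$ can cancel at most $(2-\beta)\pi/2$ of this lag, so $\beta\le3/2-\theta/\pi$. Since $|T|$ must fall from $1/\mu$ to $1/L$, the frequency range has ratio at least $\kappa^{1/\beta}$.

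### 3.2 An optimal method

Suppose that $\alpha\ge\kappa^{-1/4}$; for smaller $\alpha$ we use the method designed for the level $\kappa^{-1/4}$. For small constants $c_1,c_2$, set
$$K=1+\frac{(1-\alpha)^2}{5\alpha},\qquad\delta=c_1(\alpha\kappa)^{-p},\qquad\varepsilon=c_2\delta,\qquad\rho=\frac{1-\varepsilon}{1+\varepsilon}.$$
We use the variable $\xi=(1-z)/(1+z)$, and write square brackets for evaluation at a value of $\xi$. The points $z=0,1,\rho,1/\rho$ correspond to $\xi=1,0,\varepsilon,-\varepsilon$. Define
$$P=\frac{\xi+\delta}{\xi+1},\qquad R=\frac{\xi+K\delta}{\xi+1/K},\qquad U=\eta P^{-2}R^{1-s},\qquad T=U-U[1], \tag{8}$$
where $\eta>0$ is fixed by $T[\varepsilon]=1/\mu$. With $\sum_jk_jz^j=T(\rho z)$, the method is
$$x_t=x_0-\sum_{j=1}^tk_j\big(g_{t-j}-\mu(x_{t-j}-x_0)\big).$$
It uses ordinary momentum at the two ends of the frequency range, and integration of fractional order $1+s$ in between. Yarotsky (2025) used fractional transfer functions to accelerate stochastic gradient descent on quadratics.

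### 3.3 Memory and time variation

**Theorem 2 (Bounded memory).** *A time-invariant method with memory $n$ has complexity at least $(\alpha/61)^{4n+2}\kappa$ at level $\alpha$.*

See Section 4.4 for the proof. For fixed $\alpha$, complexity $\kappa^{1-\Omega(1)}$ therefore requires $n=\Omega(\log\kappa)$.

**Theorem 3 (Periodic schedules).** *For every $q>1/2$ there are constants $\alpha_q,C_q>0$ with the following property. For all $\mu$ and $L$, some method $x_t=x_0-\sum_{i<t}h_{t,i}g_i$ with predetermined periodic coefficients has complexity at most $C_q\kappa^q$ at level $\alpha_q$.*

See Appendix A for the proof. Together with Theorem 1, this shows that for each $b<1/6$ and each sufficiently small fixed $\alpha>0$, time invariance costs a factor $\Omega(\kappa^b)$.

## 4 Proofs

### 4.1 Proof of Theorem 1

We use two auxiliary results. The first says that multipliers characterize convergence rates.

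**Proposition 1.**

*(a) Suppose that a time-invariant method has rate $\rho_0$ at level $\alpha_0$. For all $\rho\in(\rho_0,1)$ and $\alpha\in(0,\alpha_0)$, some $\rho$-multiplier makes $\mathcal Q_z$ positive semidefinite for every $|z|=1$.*

*(b) Let $T$ have real coefficients, be analytic near the closed unit disc, and satisfy (4). If some $\rho$-multiplier makes $\mathcal Q_z$ positive definite for every $|z|=1$, then the corresponding method has rate $\rho$ at level $\alpha$.*

See Section 4.2 for the proof. The second result is a form of the Wiener–Hopf factorization for random walks (Feller, 1971, Chapter XII).

**Lemma 1.** *For every $\rho$-multiplier there are power series $A$ and $b$ with $W\bar b=A$ on the unit circle, such that:*

- *$A(z)=1-\sum_{j\ge1}A_jz^j$, where $A_j\ge0$ and $\sum_jA_j<1$;*
- *$b$ has nonnegative summable coefficients, and $b(0)>0$.*

See Section 4.3 for the proof.

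#### Lower bound

Take a method with rate $\rho_0$ at level $\alpha_0$. Apply Proposition 1(a) and Lemma 1, and in this part write $\delta=1-\rho$. We prove the bound for $(\rho,\alpha)$; letting $\rho\downarrow\rho_0$ and $\alpha\uparrow\alpha_0$ then gives the claim.

Set $V=AT$. We have $|A|\le2$ and $A(\rho)\ge\delta$, so (4) gives $V(0)=0$ and $V(\rho)\ge\delta/\mu$. Take $a=b$ in (7). Since $|b|^2\operatorname{Re}M\le\operatorname{Re}(Ab)$, we obtain
$$0\le|w-b|^2-\alpha^2|b|^2+2\operatorname{Re}(Vw)+\tfrac2\ell\operatorname{Re}(Ab).$$
The choice $w=b-\bar V$ yields the basic inequality
$$|V|^2+\alpha^2|b|^2\le2\operatorname{Re}\Xi,\qquad\text{where }\ \Xi=Ab\,(T+1/\ell). \tag{9}$$

**The term $\sqrt\kappa$.** By (9) and Harnack's inequality, $\Xi(\rho)\le2\Xi(0)/\delta=2b(0)/(\ell\delta)$. On the other hand, $\Xi(\rho)\ge\delta\,b(0)\kappa/\ell$. Hence $1/\delta\ge\sqrt{\kappa/2}$.

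**A weighted bound on $V$.** This step uses a sector argument in the manner of Helson and Szegő (1960). Put $B=\alpha b$ and $X=(|V|^2+|B|^2)/2$. On the circle, (9) and the bound $|VB|\le X$ give
$$\operatorname{Re}(VB)\ge X\sin\theta-\frac{2|B|}\ell,\qquad \operatorname{Re}(VB)\sin\theta+|\operatorname{Im}(VB)|\cos\theta\le X.$$
Let $F$ be analytic and nonzero near the closed disc, with $\chi:=\theta-|\arg F|>0$. Applying the second inequality and then the first,
$$\begin{aligned}\frac{\operatorname{Re}(VBF)}{|F|}&\ge\frac{\operatorname{Re}(VB)\cos\chi-X\sin(\theta-\chi)}{\cos\theta}\\&\ge X\sin\chi-\frac{2|B|}{\ell\cos\theta}\ \ge\ \frac{|V|^2\sin\chi}2-\frac{2}{\ell^2\cos^2\theta\,\sin\chi}.\end{aligned}$$
The function $VBF$ is analytic and vanishes at the origin, so its average is zero. Therefore
$$\int|V|^2|F|\sin\chi\le\frac4{\ell^2\cos^2\theta}\int\frac{|F|}{\sin\chi}. \tag{10}$$

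**Choice of weight.** Let $\zeta=1-\rho z$ and $F=(1+\zeta^{-s})^{\nu/s}$. Since $\operatorname{Re}\zeta\ge\delta$ and $|\zeta|\le2$, we have $|\zeta|^{-s}\le|1+\zeta^{-s}|\le3|\zeta|^{-s}$. Hence $|\zeta|^{-\nu}\le|F|\le C|\zeta|^{-\nu}$. We claim that
$$\chi\ge\nu\max\big\{\delta/|\zeta|,\ |\zeta|^s/3\big\}.$$
The first bound follows from $|\arg F|\le\nu|\arg\zeta|\le\nu(\pi/2-\delta/|\zeta|)$. For the second, note that $\zeta^{-s}$ lies in the sector $|\arg|\le s\pi/2$. Thus $1+\zeta^{-s}$ is at distance at least $\sin(s\pi/2)\ge s$ from both boundary lines. It follows that $s\pi/2-|\arg(1+\zeta^{-s})|\ge s|\zeta|^s/3$, as needed.

We use the first bound on the left of (10) and the second on the right. Since $|\zeta|\ge|1-z|/2$ and $\nu+s=(1+\nu)/2<1$,
$$\delta\int|V|^2|\zeta|^{-1-\nu}\le\frac C{\alpha^2\ell^2}\int|\zeta|^{-\nu-s}\le\frac C{\alpha^2\ell^2}.$$
Every $G$ in the Hardy space $H^2$ satisfies $\int|G|^2\ge(1-\rho^2)|G(\rho)|^2$. Taking $G=V\zeta^{-(1+\nu)/2}$ shows that the left side is at least $\delta(\delta/\mu)^2(2\delta)^{-\nu}$. We conclude that $\delta^{3-\nu}\le C(\alpha\kappa)^{-2}$, that is, $1/\delta\ge c(\alpha\kappa)^p$.

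#### Upper bound

At $\alpha=\kappa^{-1/4}$, the bound $p\le(2+\alpha)/3$ gives $(\alpha\kappa)^p\le C\sqrt\kappa$. We may therefore assume $\alpha\ge\kappa^{-1/4}$. Then $\delta\le c_1\alpha^2\le K^{-2}$ for small $c_1$. We apply Proposition 1(b) to the method (8), with
$$W(z)=\frac{\alpha}{K\eta}P(z)R(1/z)^s,\qquad M=W-\alpha^2\mu.$$

**Step 1: $M$ is a multiplier.** As functions of $z$, $P$ and $R$ are positive multiples of $1-q_0z$ and $(1-q_1z)/(1-q_2z)$, where $0\le q_2\le q_1\le q_0<1$. For $\lambda>0$, the ratio $R/(R+\lambda)$ is a positive multiple of $(1-q_1z)/(1-qz)$ for some $q\in[q_2,q_1]$. The formula
$$R^s=\frac{\sin\pi s}\pi\int_0^\infty\frac R{R+\lambda}\lambda^{s-1}d\lambda$$
thus shows that $R^s=R_0-\sum_{j\ge1}R_jz^j$, with $R_0>0$ and $R_1\ge R_2\ge\dots\ge0$. It follows that every nonconstant coefficient of $W$ is nonpositive.

Write $\eta_0=U[1]$ and $k=\mu U[0]$. Direct evaluation gives
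$$U[0]=\eta K^{1+\nu}\delta^{-1/p},\qquad\eta_0\le4\eta\le4\delta U[0],\qquad W[0]=\alpha K\mu/k.$$
The ratios $U[\varepsilon]/U[0]$ and $W[\pm\varepsilon]/W[0]$ are $1+O(c_2)$. Hence $k=1+O(c_1+c_2)$ and $\mu\eta_0=O(c_1)$. Since $K\ge1+c/\alpha$, taking $c_1$ and $c_2$ small ensures that
$$\min\{W[0],W[\varepsilon],W[-\varepsilon]\}\ge\alpha\mu,\qquad\alpha(k+\mu\eta_0)^2\le1,\qquad\eta_0\ell\le Cc_1. \tag{11}$$
Thus $M$ is a $\rho$-multiplier. On the circle we have $\operatorname{Re}W\ge W[0]\ge\alpha\mu$, so $\operatorname{Re}M\ge(1-\alpha)\operatorname{Re}W$.

**Step 2: The main term.** By symmetry, it suffices to consider $\xi=i\omega$ with $\omega\in[0,\infty]$. Let $\phi_P=\arg P$, $\phi_R=\arg R$ and $\gamma=\pi/2-\phi_P$. Then $\gamma=\gamma_1+\gamma_2$, where $\gamma_1=\arctan(\delta/\omega)$ and $\gamma_2=\arctan\omega$. Similarly, $\pi/2-\phi_R=\arctan(K\delta/\omega)+\arctan(K\omega)$. Hence
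$$0\le\phi_R\le\phi_P\le\phi_R+(K-1)\gamma.$$
Since $\operatorname{Re}P\ge\max\{\delta,|P|^2\}$, we also have $\sin\gamma\ge\max\{\delta/|P|,|P|\}$.

The product $J=WU$ has argument $-(\phi_P-\nu\phi_R)$, and
$$\frac{|J|^2}{\alpha^2}=\frac{|R|^2}{K^2|P|^2}=\frac{1+(K^2-1)\sin^2\gamma_1}{1+(K^2-1)\sin^2\gamma_2}.$$
Both $|J|/\alpha$ and its reciprocal are therefore at most $1+(K-1)\sin\gamma$. In particular,
$$|J|\le\alpha K,\qquad|J|+\alpha^2/|J|\le2\alpha+\alpha(K-1)\gamma.$$
Since $|R|\ge K^2\delta$,
$$\frac{|U|}{U[0]}=\frac{\delta^2}{|P|^2}\Big(\frac{|R|}{K^2\delta}\Big)^{1-s}\le\frac\delta{|P|}\cdot\frac{|J|}{\alpha K}.$$
With (11), this gives $\mu|U|\le k$ and $\alpha^2\mu^2|U|^2\le|J|\sin^2\gamma$.

Let $\Gamma=\cos(2s\phi_P)-\alpha$, and note that $\cos(s\pi)=\alpha$. Concavity of the cosine gives $\Gamma\ge2(1-\alpha)\gamma/\pi$. Since $\sin(sx)/\sin x$ increases on $(0,\pi/2]$, we also have $\Gamma\ge(1-\alpha)\sin^2\gamma$. Finally, $\cos\arg J\ge\alpha+\Gamma-\nu(K-1)\gamma$. Combining these estimates,
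$$\begin{aligned}D_0&:=2\operatorname{Re}J-|J|^2-\alpha^2-(1-\alpha^2)\alpha^2\mu^2|U|^2\\&\ge|J|\big[2\Gamma-3\alpha(K-1)\gamma-(1+\alpha)\Gamma\big]\ \ge\ |J|\gamma(1-\alpha)^2\Big(\frac2\pi-\frac35\Big)\ \ge\ 0.\end{aligned}$$

**Step 3: The correction $\eta_0$.** We have $WT=J-E$, where $E=\eta_0W$ satisfies $|E|\le4|P|$. The bound $D_0\ge0$ implies $\sin(\gamma+\nu\phi_R)=\cos\arg J\ge|J|/2$. Hence
$$\cos\arg E=\sin(\gamma+s\phi_R)\ge\max\{\sin\gamma,\ s\sin(\gamma+\nu\phi_R)\}\ge\max\{|E|/4,\ s|J|/2\}.$$
It follows that $2|J||E|+|E|^2\le C\operatorname{Re}E$. Moreover, $\alpha^2\mu^2(|T|^2-|U|^2)\le C\alpha\mu\eta_0\le C\operatorname{Re}E$, and (11) gives $1-\alpha^2\mu^2|T|^2\ge1-\alpha$.

The form (7) therefore has positive diagonal entries, and its determinant is
$$\begin{aligned}&2\operatorname{Re}(WT)-|WT|^2-\alpha^2-(1-\alpha^2)\alpha^2\mu^2|T|^2+\tfrac2\ell(1-\alpha^2\mu^2|T|^2)\operatorname{Re}M\\&\qquad\ge D_0+\Big(\frac{2(1-\alpha)^2}\ell-C\eta_0\Big)\operatorname{Re}W .\end{aligned}$$
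By (11), this is positive for small $c_1$. Proposition 1(b) gives the rate $\rho$, and $1/(1-\rho)\le C(\alpha\kappa)^p$.

Positive definiteness on the circle survives small uniform perturbations of $T$. We may therefore replace $T$ by a long Taylor polynomial, rescaled to satisfy (4). The resulting method has finite memory. ∎

### 4.2 Proof of Proposition 1

Part (a) builds on the interpolation approach of Taylor et al. (2017). It is related to the exactness theorem of Kharitenko and Scherer (2024) for multipliers, and to the cyclic counterexamples of Goujaud et al. (2023). Here we must also handle exponential weights, gradient errors and a start from rest.

#### Part (a)

Let $\Lambda=8\ell/(\alpha_0-\alpha)^2$. A *relaxed run* is any sequence $(y_t,a_t,w_t,\psi_t,\psi'_t)_{t\ge0}$ that satisfies (3) and (5), with $u_t=y_t-a_t/\ell$. Its *defect* and *surplus* are
$$\epsilon_t=\psi_t+\psi_t'-\langle a_t,u_t\rangle\ge0,\qquad\sigma_t=\alpha^2\|a_t+\mu y_t\|^2-\|w_t-a_t\|^2-\Lambda\epsilon_t.$$
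An orthogonal direct sum of relaxed runs, with the scalars added, is again a relaxed run, and the surpluses add.

**Step 1: A relaxed run with all $\sigma_t\ge0$ is an actual run at level $\alpha_0$.** Define
$$\Psi(u)=\max\Big\{0,\ \sup_t\big(\langle a_t,u\rangle-\psi_t'\big)\Big\},\qquad\varphi(y)=\min_u\Big\{\Psi(u)+\frac\ell2\|y-u\|^2\Big\}.$$
The Moreau envelope $\varphi$ is convex and $\ell$-smooth, with minimum $\varphi(0)=0$. Its conjugate is $\Psi^*+\|\cdot\|^2/(2\ell)$. We have $\Psi(u_t)\le\psi_t$ by (5), and $\Psi^*(a_t)\le\psi_t'$ by construction. Therefore
$$\frac1{2\ell}\|\nabla\varphi(y_t)-a_t\|^2\le\varphi(y_t)+\varphi^*(a_t)-\langle a_t,y_t\rangle\le\epsilon_t.$$
Put $f=\varphi+\frac\mu2\|\cdot\|^2$, $v_t=a_t+\mu y_t$ and $g_t=w_t+\mu y_t$. The condition $\sigma_t\ge0$ gives
$$\|g_t-v_t\|\le\alpha\|v_t\|,\qquad\|\nabla f(y_t)-v_t\|\le\tfrac12(\alpha_0-\alpha)\|v_t\|.$$
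Hence (1) holds at level $\alpha_0$, and $\|\nabla f(y_t)\|\ge\|v_t\|/2\ge\sqrt{\sigma_t}/2$.

**Step 2: Sums of damped sinusoids.** A *packet* consists of two real numbers $\psi,\psi'$ and a finite list of triples $(z,a,w)\in\mathbb C^3$ with $|z|=1$. For each triple, let $y=-T(z)w$ and $u=y-a/\ell$. Summing over the list, define
$$c_j=\sum\operatorname{Re}(\bar az^ju),\qquad\sigma=\sum\big(\alpha^2|a+\mu y|^2-|w-a|^2\big)-\Lambda(\psi+\psi'-c_0).$$
We claim that no packet satisfies
$$\sigma>0,\qquad\psi>0,\qquad\psi'>0,\qquad\psi\rho^{-j}+\psi'\rho^j>c_j\quad\text{for all }j\in\mathbb Z. \tag{12}$$

Suppose that one does. Use one copy of $\mathbb C\cong\mathbb R^2$ for each triple, and in it set $a_t=\rho^tz^{-t}a$ and $w_t=\rho^tz^{-t}w$. Define $y_t$ by (3) with $y_0=0$. Since $k_j=O(\rho_0^j)$, we have $y_t=\rho^tz^{-t}y+O(\rho_0^t)$. For any $\epsilon>0$, it follows that
$$\langle a_t,u_i\rangle=\rho^{t+i}c_{t-i}+O(\rho^t\rho_0^i)\le\underbrace{(\psi'+\epsilon)\rho^{2t}}_{\psi_t'}+\underbrace{\psi\rho^{2i}+C_\epsilon\rho_0^{2i}}_{\psi_i}.$$
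This defines a relaxed run with surplus $(\sigma-\Lambda\epsilon+o(1))\rho^{2t}$. With $\epsilon=\sigma/(2\Lambda)$, the surplus is at least $\sigma\rho^{2t}/4$ for all but finitely many $t$.

To repair the remaining times, run the method without errors on the scalar function $\lambda y^2/2$, from $y_0=1$. Each iterate is a polynomial in $\lambda$ that equals one at $\lambda=0$. We can thus choose $\lambda\in[\mu,L]$ so that no iterate vanishes. By Section 2.3, this run has zero defect, and so it has positive surplus at every time.

Now take the direct sum with a large multiple of this scalar run, so that all surpluses are nonnegative. Step 1 produces an actual run whose gradients are $\Omega(\rho^t)$. This contradicts the rate $\rho_0$ and proves the claim.

**Step 3: Separation.** The sequence $(\psi\rho^{-j}+\psi'\rho^j-c_j)/(\rho^j+\rho^{-j})$ extends continuously to the compact space $\overline{\mathbb Z}=\mathbb Z\cup\{\pm\infty\}$, with limits $\psi$ and $\psi'$. Pairing it with $\sigma$ maps the set of packets onto a convex cone in $\mathbb R\times C(\overline{\mathbb Z})$. Since (12) is impossible, this cone misses the interior of the positive cone.

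The Hahn–Banach and Riesz theorems give nonnegative numbers $\lambda,n_j,n_+,n_-$, not all zero and with $\sum_jn_j(\rho^j+\rho^{-j})<\infty$, such that every packet satisfies
$$\lambda\sigma+\sum_{j\in\mathbb Z}n_j(\psi\rho^{-j}+\psi'\rho^j-c_j)+n_+\psi+n_-\psi'\le0. \tag{13}$$
Since $\psi$ and $\psi'$ are arbitrary, their coefficients vanish:
$$\lambda\Lambda=\sum_jn_j\rho^{-j}+n_+=\sum_jn_j\rho^j+n_-.$$
In particular $\lambda>0$, and we normalize it to $1/2$. Then $M(z)=\Lambda/2-\sum_jn_jz^j$ is a $\rho$-multiplier. For a packet with one triple, (13) reads $\mathcal Q_z(a,w)\ge0$.

#### Part (b)

We use the homotopy argument of Megretski and Rantzer (1997). Fix a run, and write its errors as $E_t\nabla f(x_t)$ for matrices with $\|E_t\|\le\alpha$. For $\lambda\in[0,1]$, define a map $\mathcal N_\lambda:\tilde y\mapsto\tilde w$ on sequences by
$$\ta_t=\lambda\rho^{-t}\nabla\varphi(\rho^t\tilde y_t),\qquad\tilde w_t=\tilde a_t+\lambda E_t(\tilde a_t+\mu\tilde y_t),$$
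where the first equation defines $\tilde a_t$. The map acts on each time separately, and $\|(\mathcal N_\lambda\tilde y-\mathcal N_{\lambda'}\tilde y)_t\|\le3L|\lambda-\lambda'|\|\tilde y_t\|$. Since $T(0)=0$, the equation
$$\tilde y=e-T\mathcal N_\lambda\tilde y \tag{14}$$
has a unique solution for each input sequence $e$, and this solution depends causally on $e$.

Suppose that $e$ and $\tilde y$ are square summable. By (6), the bound on $E_t$, and Parseval's identity,
$$\begin{aligned}0&\ge\|\tilde w-\tilde a\|^2-\alpha^2\|\tilde a+\mu\tilde y\|^2-2\langle\tilde a,M\tilde u\rangle\\&\ge c_0\big(\|\tilde a\|^2+\|\tilde w\|^2\big)-C_0\|e\|\big(\|\tilde a\|+\|\tilde w\|+\|e\|\big).\end{aligned}$$
Here $c_0>0$ is the least eigenvalue of $\mathcal Q_z$ over the circle. Hence $\|\tilde y\|\le C_1\|e\|$, where $C_0$ and $C_1$ do not depend on $\lambda$.

Call $\lambda$ *stable* if every square summable input gives a square summable solution of (14). The value $\lambda=0$ is stable. For stable $\lambda$, causality extends the preceding bound to the norm $\|\cdot\|_t$ truncated at time $t$, for arbitrary inputs. A solution at parameter $\lambda'$ therefore satisfies
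$$\|\tilde y\|_t\le C_1\|e\|+3LC_1\|T\|_\infty|\lambda-\lambda'|\,\|\tilde y\|_t.$$
Thus every parameter within a fixed distance of a stable one is stable, and so $\lambda=1$ is stable.

The given run solves (14) with $\lambda=1$ and $e_t=\rho^{-t}r_ty_0$. This input is square summable, because $r_t=\mu\sum_{j>t}k_j$ and $T$ is analytic beyond the unit disc. Hence $\|y_t\|=O(\rho^t)$. ∎

### 4.3 Proof of Lemma 1

Since $m_0\ge\sum_{j\neq0}m_j(\rho^j+\rho^{-j})/2\ge\sum_{j\neq0}m_j$, we can write $W=W_0(1-\Pi)$. Here $W_0>0$, and $\Pi(z)=\sum_{j\ne0}\Pi_jz^j$ has nonnegative coefficients with $\Pi(1)<1$. The series $1/(1-\Pi)$ counts finite walks from the origin by their endpoint, with weight $\Pi_j$ for each step of size $j$.

Cut each walk at the first time that it attains its maximum. The first part is a concatenation of pieces, each ending when it first exceeds its own starting point. Let $\sum_{j\ge1}A_jz^j$ be the generating function of one such piece. The second part never exceeds its starting point. Its generating function is $D(1/z)$, where $D$ is a power series with nonnegative coefficients and $D(0)\ge1$. Therefore
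$$\frac1{1-\Pi(z)}=D(1/z)\sum_{n\ge0}\Big(\sum_jA_jz^j\Big)^n.$$
Finiteness at $z=1$ gives $\sum_jA_j<1$ and $D(1)<\infty$. The lemma follows with $b=D/W_0$. ∎

### 4.4 Proof of Theorem 2

We return to the setting of (9), and put $G=T+1/\ell$. This function is rational of degree at most $n$. By subharmonicity, (9) holds throughout the disc. Hence $\operatorname{Re}\Xi>0$ in the open disc. It follows that $G$ has no zeros there, and that $G>0$ on $[0,1)$.

For $r\in[0,1)$, inequality (9) gives $b(r)\le2A(r)G(r)/\alpha^2$. Take $0\le r<r'<1$, and let $\xi>\xi'$ be the corresponding values of $(1-z)/(1+z)$. Harnack's inequality gives
$$A(r')^2T(r')^2\le2\Xi(r')\le\frac{2\xi}{\xi'}\,\Xi(r)\le\frac{4\xi}{\alpha^2\xi'}A(r)^2G(r)^2.$$
Since $A$ is concave and nonnegative on $[0,1]$, we have $A(r)/A(r')\le(1-r)/(1-r')\le\xi/\xi'$.

We have $G(0)=1/\ell$ and $G(\rho)=\kappa/\ell$. Let $r_0$ be the last point of $[0,\rho]$ at which $G=1/\ell$. For $r_0\le r<r'\le\rho$, the preceding bounds imply
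$$G(r')\le\frac3\alpha\Big(\frac\xi{\xi'}\Big)^{3/2}G(r). \tag{15}$$

Now regard $\log G$ as a function of $x=\log(1/\xi)$. Up to a constant, $G$ is a product of at most $2n$ factors $(\xi+\lambda)^{\pm1}$ with $\operatorname{Re}\lambda\ge0$. For each factor, $\xi/(\xi+\lambda)$ differs from the indicator of $\xi>|\lambda|$ by at most $\min\{\xi/|\lambda|,|\lambda|/\xi\}$. Therefore
$$\frac{d}{dx}\log G=k(x)+e(x),\qquad\int_{\mathbb R}|e|\,dx\le4n,$$
where $k$ is an integer-valued step function with at most $2n+1$ pieces.

Restrict to the range corresponding to $[r_0,\rho]$. On a piece $I$ with $k\ge2$, inequality (15) gives
$$(k-1)|I|\le2\big(k-\tfrac32\big)|I|\le2\log(3/\alpha)+2\int_I|e|\,dx.$$
On all other pieces $k\le1$. Integrating over the whole range, we obtain
$$\log\kappa\le\log\frac2{1-\rho}+(4n+2)\log\frac3\alpha+12n.$$
Since $3\exp(3)<61$, this gives $1/(1-\rho)\ge(\alpha/61)^{4n+2}\kappa$. Letting $\rho\downarrow\rho_0$ and $\alpha\uparrow\alpha_0$ completes the proof. ∎

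## 5 Discussion

We have determined the optimal asymptotic rate of time-invariant methods under relative gradient error, up to constant factors in the complexity. The result identifies $\kappa^{-1/4}$ as the exact tolerance of this class for full acceleration. At fixed error levels, memory is necessary to improve on the exponent one, and it cannot bring the exponent down to $2/3$.

Our lower bounds concern linear time-invariant methods that use one gradient per step. They do not determine the optimal exponent for unrestricted methods, which is strictly smaller for small $\alpha$ by Theorem 3. It would be interesting to know whether the two exponents agree for large $\alpha$. It also remains to find the shortest period that breaks the $2/3$ barrier, and the least memory that attains the rate in Theorem 1.

## A Proof of Theorem 3

We nest accelerated proximal point iterations (Lin et al., 2018), and measure their accuracy as in Solodov and Svaiter (1999). The errors seen at different depths of the recursion are orthogonal, so they do not accumulate. Notation introduced in this appendix is local to it.

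### A.1 The method

Fix $\tau\in(0,1/100]$. Let $m=\lceil4\tau^{-1}\log(1/\tau)\rceil$ and $S_j=(\tau^2/L)(8\tau^2)^{-j}$. Define probability weights $\omega_0=(1-\tau)^m\le\tau^4$ and $\omega_k=\tau(1-\tau)^{m-k}$ for $1\le k\le m$. We write $\mathbb E_k$ for the corresponding average.

The routine $\mathrm{Prox}_j(x,h)$ returns a pair $(x^+,G)$. At level zero it obtains a gradient $g$ at $x$, sets $G=g+h$, and returns $(x-S_0G,G)$. At level $j\ge1$, with $S=S_j$, it sets $y_0=z_0=x$ and $(x_0,G_0)=\mathrm{Prox}_{j-1}(x,h)$. For $k=1,\dots,m$, it solves
$$\hat z_k=(1-2\tau)z_{k-1}+2\tau y_k,\qquad y_k=(1-\tau)x_{k-1}+\tau\hat z_k$$
for $(\hat z_k,y_k)$, and then sets
$$(x_k,G_k)=\mathrm{Prox}_{j-1}\big(y_k,\,h+(y_k-x)/S\big),\qquad z_k=\hat z_k-4\tau SG_k.$$
It returns $x^+=x_m$ and $G=\mathbb E_k[G_k-(y_k-x)/S]$.

Products of the weights define a distribution on the queries made by a call. Let $v$ and $e$ be the mean true gradient and the mean error under this distribution, so that $G=h+v+e$. The inaccuracy of a call with step size $S$ is
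$$\Phi=\frac{f(x^+)+f^*(v)-\langle v,x^+\rangle}{S}+\frac{\|x^+-x+SG\|^2}{2S^2}\ge0.$$
At level zero, smoothness gives $\Phi\le\tau^2\|G\|^2/2$. A subscript $k$ on $v$, $e$ or $\Phi$ refers to the $k$th recursive call.

**Lemma 2.** *For arbitrary errors, every call at level $j\ge1$ satisfies*
$$\Phi+\tau^2\mathbb E_k\|G_k\|^2+\frac{\tau^2}3\mathbb E_k\|v_k-v\|^2\le\frac{\tau^2}2\|G\|^2+48\tau\,\mathbb E_k\Phi_k+3\,\mathbb E_k\|e_k-e\|^2.$$

### A.2 Completing the proof

Let $J$ be the first level with $S_J\ge4/\mu$, and consider $\mathrm{Prox}_J(x,0)$. Average Lemma 2 over the calls at each level, and sum over the levels. The terms involving $\Phi$ and $\|G\|^2$ below the top level are absorbed by the left side; at level zero we use $\Phi\le\tau^2\|G\|^2/2$. By the law of total variance,
$$\Phi+\frac{\tau^2}3\mathcal V\le\frac{\tau^2}2\|v+e\|^2+3\mathcal W,$$
where $\mathcal V$ and $\mathcal W$ are the variances of the true gradients and of the errors over all queries.

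Condition (1) gives $\mathcal W+\|e\|^2\le\alpha^2(\mathcal V+\|v\|^2)$. For $\alpha\le\tau/5$, it follows that $\Phi+0.2\tau^2\mathcal V\le1.2\tau^2\|v\|^2$. Hence $\|e\|\le\tau\|v\|$ and $\|x^+-x+S_Jv\|\le3\tau S_J\|v\|$. By the Fenchel–Young inequality,
$$f(x^+)-f(x_\star)\le S_J\Phi+\langle v,x^+-x_\star\rangle\le\|v\|\|x-x_\star\|-\frac{S_J}2\|v\|^2\le\frac{\|x-x_\star\|^2}{2S_J}.$$
Strong convexity now gives $\|x^+-x_\star\|\le\|x-x_\star\|/2$.

Repeating the call defines a linear method with period $(m+1)^J$. Within one period, every query lies within a fixed multiple of the starting distance from $x_\star$. The complexity is therefore at most
$$2(m+1)^J\le C_\tau\,\kappa^{\log(m+1)/\log(1/(8\tau^2))}.$$
The exponent tends to $1/2$ as $\tau\to0$, which proves the theorem. ∎

### A.3 Proof of Lemma 2

Translate so that $x=0$. Replace $f$ by $f+\langle h+e,\cdot\rangle$, and shift $v$ and each $v_k$ by $h+e$. This changes none of the quantities in the lemma. With $d_k=e_k-e$, we now have $G=v$ and $G_k=v_k+d_k+y_k/S$.

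Put $S'=8\tau^2S$, $u=-SG$ and $F=f+\|\cdot\|^2/(2S)$, and define the minorants
$$F_k(z)=\langle v_k,z\rangle-f^*(v_k)+\frac{\|z\|^2}{2S}\le F(z).$$
For every $z$,
$$F(x_k)-F_k(z)=\big[f(x_k)+f^*(v_k)-\langle v_k,x_k\rangle\big]+\langle G_k-d_k,x_k-z\rangle+\frac{\|x_k-y_k\|^2-\|y_k-z\|^2}{2S}.$$
Write $x_k-y_k=r_k-S'G_k$. Young's inequality and $S'\le S/4$ give
$$\langle G_k-d_k,x_k-y_k\rangle+\frac{\|x_k-y_k\|^2}{2S}\le-\frac{S'}2\|G_k\|^2+\frac{3\|r_k\|^2}{S'}+3S'\|d_k\|^2.$$
Consequently,
$$F(x_k)-F_k(z)\le\langle G_k-d_k,y_k-z\rangle-\frac{\|y_k-z\|^2}{2S}+S'\Big(6\Phi_k+3\|d_k\|^2-\frac{\|G_k\|^2}2\Big). \tag{16}$$

Let $\mathcal L_0=F_0(u)$ and $\mathcal L_k=(1-\tau)\mathcal L_{k-1}+\tau F_k(u)$. Define
$$\mathcal E_k=F(x_k)-\mathcal L_k+\frac{\|z_k-u\|^2}{8S},\qquad\Delta_k=48\tau\Phi_k+(2+24\tau)\|d_k\|^2-2\tau^2\|G_k\|^2-\frac{\|y_k-u\|^2}{8S^2}.$$
For $k\ge1$, average (16) at $z=x_{k-1}$ and $z=u$, with weights $1-\tau$ and $\tau$. The inner product becomes $\tau\langle G_k-d_k,\hat z_k-u\rangle$. The update for $z_k$ and convexity give
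$$\begin{aligned}\tau\langle G_k-d_k,\hat z_k-u\rangle+\frac{\|z_k-u\|^2}{8S}&\le\frac{(1+\tau)\|\hat z_k-u\|^2}{8S}+\frac{S'}4\|G_k\|^2+2\tau S\|d_k\|^2,\\(1+\tau)\|\hat z_k-u\|^2&\le(1-\tau)\|z_{k-1}-u\|^2+3\tau\|y_k-u\|^2.\end{aligned}$$
Thus $\mathcal E_k\le(1-\tau)\mathcal E_{k-1}+\tau S\Delta_k$.

For $k=0$, apply (16) at $z=u$, together with
$$-\langle G_0,u\rangle\le\frac{S'}4\|G_0\|^2+\frac{\|u\|^2}{S'},\qquad\langle d_0,u\rangle\le S\|d_0\|^2+\frac{\|u\|^2}{4S}.$$
This gives $\mathcal E_0\le\|u\|^2/S'+S\Delta_0$.

Convexity of $f^*$ gives $S\Phi\le F(x_m)-\mathcal L_m\le\mathcal E_m$. Unrolling the recursion, we obtain
$$\Phi\le\frac{\omega_0}{8\tau^2}\|G\|^2+\mathbb E_k\Delta_k.$$
Finally, $v_k-v=G_k-d_k-(y_k-u)/S$, so that
$$\tfrac13\|v_k-v\|^2\le\|G_k\|^2+\|d_k\|^2+\|y_k-u\|^2/S^2.$$
Combining the last two displays with $\omega_0\le\tau^4$ proves the lemma. ∎
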